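\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\flatmap}{\mathbf{flatmap}}
\newcommand{\keyscan}{\mathbf{keyscan}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}
\DeclareMathOperator*{\F}{F}

\title{Aggregating over Dominated Points with Two Long Scans:\\
Tight Bounds on Data Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sroka and Tyszkiewicz showed that, for fixed $m$, aggregation over dominated points in $\RR^m$ takes $O(1)$ sorts, scans, zips and flat maps on lists of length $O(n\log^{m-1}n)$. Two of their scans combine weights.

We prove that this length is optimal up to a constant factor, for every fixed $m\geq2$, among programs which combine weights in at most two scans of superlinear length. Such a program may also apply the aggregation operation $O(1)$ times to form each scanned item and $O(n)$ times elsewhere. It may route tuples in any way that depends on the coordinates, but may not inspect or subtract weights.

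More precisely, suppose that the grid spanned by the coordinates has at most $Un$ points, where $1\leq U\leq n^{m-1}$. Then the optimal worst-case length for these programs is $\Theta(n\log^{m-1}(2U))$, and three scans in total attain it. If only two scans are allowed in total and $m\geq3$, the optimum is $\Theta(n\log^{m-1}(2U)+n\log\log n)$. In particular, in every fixed dimension $m\geq3$, the prefix aggregates of a full array need lists of length $\Theta(n\log\log n)$ with two scans, and only $O(n)$ with three.
\end{abstract}

\section{Introduction}

In this paper we determine how much data expansion is needed to aggregate over dominated points with few scans.

The input consists of a set $D\subseteq\RR^m$ of data points and a set $Q\subseteq\RR^m$ of queries, each of size at most $n$. Data points carry weights $w(d)$ from a commutative monoid with operation $\F$ and unit $e$. We write $d<q$ if $d_j<q_j$ for every $j$. The task is to compute $\F_{d<q}w(d)$ for all $q\in Q$. The dimension $m\geq2$ is a constant.

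\subsection{Scans and their role as a resource}

A scan computes all prefix aggregates of a list, or of each of its segments. It is a standard building block of parallel algorithms~\cite{Blelloch}. Sroka and Tyszkiewicz~\cite{ST} reduced our task to a constant number of scans, sorts, zips and flat maps. Their program expands the input to $O(n\log^{m-1}n)$ tuples and combines weights twice: once among tuples with a common key, and once among tuples of a common query.

Scan is the only one of these primitives which merges an unbounded number of values. The number of scans and their length are therefore two natural resources, and one can be traded for the other. For instance, on a full $m$-dimensional array the familiar method~\cite{Crow,Ho} scans along one axis after another. It needs no expansion, but uses $m$ scans.

\subsection{Lower bounds for aggregation over dominated points}

Chazelle~\cite{Ch90} proved that a semigroup data structure with $S$ stored sums spends $\Omega((\log n/\log(2S/n))^{m-1})$ operations on some dominance query; see~\cite{Afshani} for later work on such trade-offs. This does not apply when the queries are known in advance. For that setting Chazelle~\cite{Ch97} proved the bound $\Omega(n(\log n/\log\log n)^{m-1})$ for general boxes. Encoding a box takes twice as many dominance conditions, so the exponent obtained for our problem is $\lfloor m/2\rfloor-1$.

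The closest earlier work is by Berman et al.~\cite{Berman}. They consider graphs which realise the dominance order by paths of at most $k$ edges. They show that $\Omega(n\log^mn)$ edges are needed for $k=2$, and $\Omega(n\log^{\lceil(m-1)/k\rceil}n)$ for constant $k\geq3$. A scan can be replaced by paths of two edges at a logarithmic cost. Their first bound thus gives $\Omega(n\log^{m-1}n)$ for programs of exactly the shape used in~\cite{ST}, that is, one scan over copies of the input weights followed by a private total for each query. However, its hard instance is the full grid, which becomes easy as soon as the second scan is used freely or short scans are added.

\subsection{Our contribution}

Let $N_j$ be the number of distinct $j$-th coordinates in $D\cup Q$. We say that the input has \emph{sparsity at most $U$}, for $U\geq1$, if $N_1\cdots N_m\leq Un$. A full array has sparsity $1$, and every input has sparsity $O(n^{m-1})$.

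The lower bounds concern \emph{schemes}, defined in Section~\ref{model}. They model programs which can copy weights and apply $\F$ to them, but cannot inspect or subtract them. The bounds hold for every monoid with an element none of whose positive multiples is $e$, such as addition or maximum of natural numbers. The upper bounds hold for all commutative monoids.

\begin{theorem}\label{thm1}
Let $m\geq2$ and $1\leq U\leq n^{m-1}$. There is an input of sparsity at most $U$ on which every scheme with two long scans has size $\Omega(n\log^{m-1}(2U))$. In particular, some input requires size $\Omega(n\log^{m-1}n)$.
\end{theorem}

A scheme with two long scans may perform $O(n)$ further operations in any pattern, before, between and after these scans. This covers any constant number of scans on lists of linear length. So the expansion in~\cite{ST} cannot be improved by more than a constant factor in this way. The bound is attained for every sparsity.

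\begin{theorem}\label{thm2}
Let $m\geq2$. On inputs of sparsity at most $U$, aggregation over dominated points can be computed by $O(1)$ sorts, scans, zips and flat maps on lists of length $O(n\log^{m-1}(2U))$. Three scans combine weights, and the last of them has length $O(n)$.
\end{theorem}

Thus three scans of linear length suffice for a full array of any fixed dimension. We also find the exact price of giving up the third scan.

\begin{theorem}\label{thm3}
Let $m\geq3$ and $1\leq U\leq n^{m-1}$. The optimal worst-case size of a $2$-scan scheme on inputs of sparsity at most $U$ is
\[\Theta\bigl(n\log^{m-1}(2U)+n\log\log n\bigr).\]
On a full grid, $2$-scan schemes need size $\Omega(n\log\log n)$ and $1$-scan schemes need size $n^{1+\Omega(1)}$.
\end{theorem}

We prove no lower bound for three or more long scans, or for programs with subtraction.

Several ingredients come from earlier work. The encoding of comparisons by binary prefixes is that of~\cite{ST}. Giving a pair of points a mass inverse to the volume between them is the idea of~\cite{Berman}. The hard point set is due to Faure~\cite{Faure}, and doubly exponential scales are familiar from the one-dimensional bounds of Alon and Schieber~\cite{AS}.

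\section{Primitives}\label{model}

\subsection{Data model}

Data is kept in lists of tuples, and a tuple holds $O(1)$ weights. We use the sort, zip, flat map and segmented scan of~\cite{ST}. As shown there, $O(1)$ primitives replace all coordinates by their ranks. We therefore assume that the points lie in the \emph{grid} $\prod_j\{0,\ldots,N_j-1\}$, whose size we denote by $V\leq Un$.

In the lower bounds we charge nothing for computations on coordinates, or for moving and copying weights. We only record how weights get combined.

\subsection{Schemes and macros}

Fix a constant $r$. Constants in the lower bounds depend on $m$ and $r$. The upper bounds need only $r=m+1$, apart from the constant in the number of single operations.

\begin{definition}[Scheme]
A \emph{scheme} for $(D,Q)$ is a sequence of steps producing \emph{values}. The initial values are the weights $w(d)$. There are two kinds of steps.
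\begin{itemize}
\item A \emph{scan} takes a list of \emph{items} divided into segments. Each item is the aggregate of at most $r$ values from earlier steps. The scan produces the aggregate of every prefix of every segment.
\item A \emph{single operation} applies $\F$ to two earlier values.
\end{itemize}
The answer to each query is the aggregate of at most $r$ values, and must be correct for all weights. The scheme may depend arbitrarily on $D$ and $Q$, but not on $w$. Its \emph{size} is $n$ plus the total number of items.\qed
\end{definition}

\begin{definition}[Number of scans]
A \emph{$k$-scan scheme} has at most $k$ scans and no single operations. A \emph{scheme with two long scans} has at most two scans and at most $rn$ single operations.\qed
\end{definition}

Consider a program of $O(1)$ primitives whose maps apply $\F$ a bounded number of times per produced tuple. Every weight it computes is a bounded expression in input weights and results of scans. Hence it yields a scheme. A scan of length $O(n)$ can be rewritten as $O(n)$ single operations. The program of~\cite{ST} yields a $2$-scan scheme, whose scans are its lines $6m+3$ and $6m+5$; line $6m+9$ only copies finished totals.

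The \emph{support} of a value is the set of data points occurring in it. Its \emph{apex} is the coordinate-wise maximum of the support. Let $a$ be an element with no positive multiple equal to $e$. Giving weight $a$ to one point and $e$ to all others shows that the answer to $q$ has support exactly $\{d\in D\mid d<q\}$. This is the only property of the monoid we use. At the cost of a factor $r$ in size, we assume that every item is a single value.

For the algorithms we need one macro. On a list of tuples with a key, a position and a weight, $\keyscan$ sorts by key and position, scans the weights with keys as segment tags, and zips the results back. It also attaches to each tuple the key and position of its successor, so that the last tuple of a segment knows that it holds the total. It combines weights in one scan.

\section{Checking dominance along paths with two long edges}

This section contains the main tool of the lower bound, a statement about graphs.

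Fix a prime $b\geq m$, and let $n=b^L$ in this section. We write the integers in $[0,n)$ with $L$ digits in base $b$. A \emph{shape} is a vector $s\in\{0,\ldots,L\}^m$. We denote by $|s|$ the sum of its entries, and by $s\wedge s'$ the coordinate-wise minimum.

For points $x,y$ with such coordinates, let $\ell(x,y)$ be the shape whose $j$-th entry is the length of the longest common prefix of $x_j$ and $y_j$. The \emph{$s$-cell} of $x$ is $\{y\mid\ell(x,y)\geq s\}$. Note that
\begin{equation}\label{mono}
x\leq y\leq z\quad\text{implies}\quad\ell(x,z)=\ell(x,y)\wedge\ell(y,z).
\end{equation}

\begin{lemma}[Faure~\cite{Faure}]\label{net}
There is a set $P$ of $n$ points such that every $s$-cell contains exactly $b^{L-|s|}$ of them if $|s|\leq L$, and at most one if $|s|\geq L$.
\end{lemma}
\begin{proof}
Take one point for each polynomial $f$ of degree below $L$ over $\mathbb{F}_b$. The digits of its $j$-th coordinate are the coefficients of $f(z+j)$, starting from the constant term. Fixing an $s$-cell fixes $f$ modulo $\prod_j(z-j)^{s_j}$, a polynomial of degree $|s|$. Both claims follow from the Chinese remainder theorem.
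\end{proof}

\begin{lemma}\label{pack}
Let $x$ be a point, $\alpha$ a shape and $Z\subseteq P$. Suppose that each $q\in Z$ has a shape $\beta_q\leq\ell(x,q)$ with $|\beta_q|=|\alpha|$ and $|\alpha\wedge\beta_q|\leq L$. Then
\[\sum_{q\in Z}b^{|\alpha\wedge\beta_q|-L}=O(1).\]
\end{lemma}
\begin{proof}
Put $\sigma=|\alpha|-L$ and group the points by $i=|\alpha|-|\alpha\wedge\beta_q|$. A point of group $i$ contributes $b^{\sigma-i}$, and each entry of its shape is within $i$ of the corresponding entry of $\alpha$.

If $\sigma\leq0$, group $i$ has at most $(2i+1)^m$ shapes, with at most $b^{-\sigma}$ points for each. The sum is at most $\sum_{i\geq0}(2i+1)^mb^{-i}$.

If $\sigma>0$, only groups with $i\geq\sigma$ occur. Distinct $q,q'\in Z$ both lie in the $(\beta_q\wedge\beta_{q'})$-cell of $x$, so $|\beta_q\wedge\beta_{q'}|<L$. Their shapes therefore differ by more than $\sigma/m$ in some entry, and group $i$ has at most $(2mi/\sigma+1)^m$ points. With $k=i-\sigma$ we have $i/\sigma\leq k+1$. The sum is at most $\sum_{k\geq0}(2m(k+1)+1)^mb^{-k}$.
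\end{proof}

\begin{lemma}\label{graph}
Let $G$ be a directed graph whose vertices are labelled by points of $\{0,\ldots,n-1\}^m$, with labels nondecreasing along edges. Suppose that every point of $P$ is the label of a designated source and of a designated sink. Let at most $rn$ edges be called \emph{short}, and the others \emph{long}. Suppose that for all $d<q$ in $P$, some path from source $d$ to sink $q$ has at most two long edges.

Then, for large $L$, the graph has $\Omega(nL^{m-1}\log L)$ long edges.
\end{lemma}
\begin{proof}
We apply $\ell$ to vertices through their labels, and call $\ell(x,y)$ the \emph{level} of an edge $xy$. Add a long loop at each source and sink. For each pair $d<q$ we can now fix a walk
\[d\leadsto u\to v\leadsto v'\to u'\leadsto q,\]
where $\to$ is one long edge and $\leadsto$ is a possibly empty stretch of short edges. The \emph{shape of the pair} is $s=\ell(d,q)$. By~\eqref{mono}, all edges of the walk have level at least $s$.

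Let $\varepsilon>0$ be a small constant, and put
\[J=\lfloor\tfrac12\log_bL\rfloor,\qquad\Gamma=\lceil L^{1/4}\rceil,\qquad h=\lceil\varepsilon L\rceil,\qquad M=nJL^{m-1}.\]
We consider only pairs with shapes in $S=\{s\mid L-J\leq|s|\leq L-m\}$, and give a pair of shape $s$ the \emph{mass} $b^{|s|-L}$. By Lemma~\ref{net}, there are $b^{|s|}\binom b2^mb^{2(L-|s|-m)}$ pairs of shape $s$. Their total mass is at least $4^{-m}n$. Since $|S|=\Omega(JL^{m-1})$, the mass of all pairs is at least $cM$, where $c>0$ depends only on $m$.

We shall use two simple counts. First, the pairs with a given shape and a given endpoint have mass at most $1$. Second, confining one entry $s_j$ to $k$ values leaves at most $kJ(L+1)^{m-2}$ shapes in $S$. We now discard three classes of pairs.

\smallskip\noindent\emph{(a) The outer stretches move too far.}
Define $\kappa(s)$ by $\kappa(s)_j=\min(L,h\lceil s_j/h\rceil+h)$. This shape takes at most $K=(1/\varepsilon+2)^m$ values. Moreover $|\kappa(s)|\geq L$ and $\kappa(s)_j<s_j+2h$. Discard a pair if some edge of its first or last stretch has level not at least $\kappa(s)$.

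Suppose this happens in the first stretch. Let $xy$ be the first such edge, and $\mu$ its level. Then $d$ lies in the $\kappa(s)$-cell of $x$, so the edge and $s$ determine $d$. Also $\mu_j-2h<s_j\leq\mu_j$ for some $j$. Hence one short edge accounts for mass at most $2mhJ(L+1)^{m-2}$. The last stretch is symmetric. We discard mass $O(\varepsilon rM)$, and fix $\varepsilon$ so that this is at most $cM/2$.

\smallskip\noindent\emph{(b) The middle stretch moves too far.}
Discard a pair if some edge of its middle stretch has a level $\mu$ with $\mu_j<s_j+m\Gamma$ for some $j$. One edge allows at most $m^2\Gamma J(L+1)^{m-2}$ such shapes $s$. The edge and $s$ determine the $s$-cell containing the pair. The pairs of shape $s$ in one cell have mass at most $b^{L-|s|}\leq\sqrt L$. So we discard mass $O(rM\Gamma/\sqrt L)=o(M)$.

For a remaining pair put $\alpha=\ell(d,v)$ and $\beta=\ell(v',q)$. We claim that
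\begin{equation}\label{meet}
s=\alpha\wedge\beta.
\end{equation}
If the middle stretch is empty, this is~\eqref{mono}. Otherwise $\ell(v,v')_j\geq s_j+m\Gamma$ for all $j$, and again it follows from~\eqref{mono}.

\smallskip\noindent\emph{(c) Both endpoints are too close to a nonempty middle stretch.}
Discard a pair if its middle stretch is nonempty and $\min(|\alpha|,|\beta|)>|s|+m\Gamma$.

In this case $v$ is the tail of a short edge, so it has at most $rn$ possible values. Since $\beta\neq s$, equation~\eqref{meet} gives an index $j$ with $\alpha_j=s_j$. There is also an index $j'\neq j$ with $\alpha_{j'}\geq s_{j'}+\Gamma$. Fix $v,j,j'$, and let $e_j,e_{j'}$ be the unit vectors. The point $d$ lies in the $(s+\Gamma e_{j'})$-cell of $v$. As $|s|+\Gamma\geq L$, the shape $s$ determines $d$, and accounts for mass at most $1$.

Suppose that both $s$ and $s-ie_j+ie_{j'}$ occur, with $i>0$. Their data points are distinct, because their $j$-th coordinates share prefixes of different lengths with $v_j$. Both lie in the $(s-ie_j+\Gamma e_{j'})$-cell of $v$. Therefore $|s|-i+\Gamma<L$, and $i>\Gamma-J$. The set $S$ meets at most $J(L+1)^{m-2}$ lines of direction $e_{j'}-e_j$, and on each of them $O(L/\Gamma)$ shapes occur. We discard mass $O(rM/\Gamma)=o(M)$.

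\smallskip\noindent\emph{The remaining pairs.}
Their mass is at least $cM/4$. Let $T$ be the number of long edges, including the loops. By (a), the edge $uv$ and the shape $\kappa(s)$ determine $d$. So at most $KT$ different couples $(d,v)$ occur. Similarly, at most $KT$ couples $(v',q)$ occur. Charge a pair to $(d,v)$ if $|\alpha|\leq|\beta|$, and to $(v',q)$ otherwise.

Fix $(d,v)$, and with it $\alpha$. For each pair $(d,q)$ charged to it, choose a shape $\beta_q$ with $s\leq\beta_q\leq\beta$ and $|\beta_q|=|\alpha|$. By~\eqref{meet}, $\alpha\wedge\beta_q=s$. We also have $\beta_q\leq\ell(v,q)$. This is clear if the middle stretch is empty. Otherwise (c) gives $|\beta_q|\leq|s|+m\Gamma$, so (b) gives $\beta_q\leq\ell(v,v')$, while $\beta_q\leq\ell(v',q)$ by choice.

By Lemma~\ref{pack}, the couple $(d,v)$ is charged mass $O(1)$. The same argument, with the two ends exchanged, applies to $(v',q)$. Hence $cM/4=O(KT)$. The $2n$ added loops are negligible, and the lemma follows.
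\end{proof}

\section{Lower bound}

We turn a scheme into a graph of the kind just considered. The scans cost a factor of only $\log L$, because they can be cut into short pieces.

\begin{lemma}\label{convert}
Given a scheme with two long scans and size $T$, there is a directed graph with a source for each data point and a sink for each query, with the following properties. It has $O(n)$ short and $O(T\log(2T/n))$ long edges. Source $d$ reaches sink $q$ if and only if $d<q$, and then it does so with at most two long edges.
\end{lemma}
\begin{proof}
Let $p=\lceil T/n\rceil$. Call a prefix of either scan a \emph{hub} if it is used by a single operation or by an answer. In the first scan, also make every $p$-th prefix of each segment a hub. There are $O(n)$ hubs. The maximal runs of non-hub positions in the segments of the first scan are called \emph{pieces}. Each has fewer than $p$ positions.

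Take the sources, sinks, hubs and single operations as vertices. Draw short edges to each single operation and each sink from the values it uses, and to each hub from the preceding hub of its segment. For an item of either scan, its \emph{target} is the first hub at or after it in its segment. If an item has a target and its value is a vertex, draw a long edge from the value to the target.

It remains to handle an item of the second scan which has a target $y$ and holds a non-hub prefix $x$ of the first scan. Draw a long edge to $y$ from the last hub before $x$ in the segment of $x$, if there is one. We must also connect to $y$ the items which lie in the piece of $x$, up to the position of $x$.

For this we use the prefix encoding of~\cite{ST}. Number the positions in the piece from $0$, using $\lceil\log_2(p+1)\rceil$ bits. Create a vertex for each bitstring $\omega$ that is needed below, separately for each piece. The value of the item at position $a$ gets a long edge to each $\omega$ such that $\omega0$ is a prefix of $a$. If $x$ ends at position $a'$, then $y$ gets a long edge from each $\omega$ such that $\omega1$ is a prefix of $a'+1$. A common $\omega$ exists exactly when $a\leq a'$. Every item causes $O(\log(2p))$ edges.

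By induction over the steps, the sources which reach a value form its support. A value preceding the first scan is reached by short edges alone. A value preceding the second scan is reached with at most one long edge, and every later value with at most two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For bounded $U$ there is nothing to prove. Otherwise let $n_0=b^L$ be the largest power of $b$ with $n_0^{m-1}\leq U$. Then $n_0\leq n$ and $L=\Theta(\log U)$. Put $k=\lfloor(n/n_0)^{1/m}\rfloor$.

Divide a grid of side $kn_0$ into $k^m$ blocks of side $n_0$, and put a translate of the set from Lemma~\ref{net} into each block. Let both $D$ and $Q$ consist of all these points. Their number $k^mn_0$ lies between $2^{-m}n$ and $n$. The grid has $k^mn_0^m\leq Un$ points.

Suppose that a scheme has size $T\leq nL^m$, since otherwise we are done. Lemma~\ref{convert} gives a graph with $O(T\log L)$ long edges. Label each sink by its query. Label any other vertex by the coordinate-wise maximum of the sources which reach it, and delete it if there are none. Labels do not decrease along edges. Hence a path between two points of a block has all its labels in that block.

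The blocks induce disjoint subgraphs, and at least half of them have $O(n_0)$ short edges. By Lemma~\ref{graph}, applied with a larger constant $r$, each of those has $\Omega(n_0L^{m-1}\log L)$ long edges. Thus $T\log L=\Omega(nL^{m-1}\log L)$.
\end{proof}

\section{Algorithm}\label{alg}

We now prove Theorem~\ref{thm2}. We first partition the points dominated by a query, and then give the instructions.

For integers $y,t\geq0$ write $\rd yt=2^t\lfloor y/2^t\rfloor$. The \emph{height} of integers $0\leq x<y$ is the least $h$ with $\rd xh=\rd yh$. We need two facts.
\begin{itemize}
\item The numbers $x<y$ of height exactly $h$ form a set $I_h(y)$. It is the dyadic interval $[\rd yh,\rd yh+2^{h-1})$ if bit $h-1$ of $y$ is $1$, and is empty otherwise.
\item The numbers $x<y$ of height greater than $t$ are those with $x<\rd yt$.
\end{itemize}
A pair $d<q$ has a height $h_j$ in each coordinate. Coordinate $i$ \emph{beats} $j$ if $h_i>h_j-[i<j]$, where the bracket is $1$ if $i<j$ and $0$ otherwise. This orders the coordinates linearly. Put
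\[H_0=2m+\lceil3\log_2U\rceil.\]
A pair is \emph{low} if its second largest height is at most $H_0$, and \emph{high} otherwise. We shall use the estimate
\begin{equation}\label{sum}
\sum_{H\geq H_0}H^{m-2}\,V\,2^{-H/2}=O(V2^{-H_0/3})=O(n).
\end{equation}

The \emph{type} of a pair consists of the coordinate $i$ which beats all others, and the heights $h_j$ for $j\neq i$. With $t=\max_{j\neq i}(h_j-[i<j])$, the data points forming a pair of this type with $q$ are those in the box
\begin{equation}\label{type}
d_i<\rd{q_i}t,\qquad d_j\in I_{h_j}(q_j)\quad(j\neq i).
\end{equation}
The low pairs have $O(H_0^{m-1})$ types.

For high pairs we use a different classification. The \emph{double type} consists of the two coordinates $i<i'$ which beat all others, and the heights $h_j$ for $j\notin\{i,i'\}$. Let $H$ be the maximum of $H_0$ and these heights. Let $t$ be the maximum of $H_0$ and the numbers $h_j-[i<j]$, and define $t'$ likewise for $i'$. Both $t$ and $t'$ are at least $H-1$. The data points forming a high pair of this double type with $q$ are those with
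\begin{equation}\label{double}
d_i<\rd{q_i}t,\qquad d_{i'}<\rd{q_{i'}}{t'},\qquad d_j\in I_{h_j}(q_j)\quad(j\notin\{i,i'\}).
\end{equation}
For each $H$ there are $O(H^{m-2})$ double types.

Fix a double type. For a grid point $y$ whose coordinate $y_{i'}$ is a positive multiple of $2^{t'}$, define the \emph{slab} $W(y)$ by
\[x_i<\rd{y_i}t,\qquad y_{i'}-2^{t'}\leq x_{i'}<y_{i'},\qquad x_j\in I_{h_j}(y_j)\quad(j\notin\{i,i'\}).\]
The box~\eqref{double} is the disjoint union of the slabs $W(y)$ for which $y$ lies on the line through $q$ in direction $i'$ and $y_{i'}\leq q_{i'}$.

The \emph{ray} of a grid point $x$ in direction $i$ consists of the points on its line in that direction which precede it. Within the grid, a nonempty slab $W(y)$ is a disjoint union of rays whose endpoints satisfy $x_i=\rd{y_i}t$. Distinct slabs of one double type use distinct endpoints.

Below, $DQ$ is the list of all data points and queries, and queries have weight $e$. Tuples serving different purposes have different keys.

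\begin{mdframed}
\begin{tabbing}
1~~~~\=$X_1=\flatmap(DQ,\mathit{start})$\\
2\>$Y_1=\keyscan(X_1)$
\end{tabbing}
\end{mdframed}

For the low pairs, $\mathit{start}$ follows~\cite{ST}. For each low type, a data point emits a tuple if its bits $h_j-1$ are $0$ for all $j\neq i$, and a query does so if they are all $1$. The key of a point $x$ is the type together with $(\rd{x_j}{h_j})_{j\neq i}$. Its position is $\rd{x_i}t$, with queries first in case of a tie. After line~2, a query tuple holds the aggregate of~\eqref{type}. Each query also emits one tuple with a private key, so that it stays in the list.

For the high pairs, each data point emits $m$ further tuples, one for each axis-parallel line through it. The key is the line, and the position is the place of the point on it. The aggregate of any ray containing data is now held by the last data point in that ray. The list has length $O(nH_0^{m-1})$.

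\begin{mdframed}
\begin{tabbing}
3~~~~\=$X_2=\flatmap(Y_1,\mathit{gather})$\\
4\>$Y_2=\keyscan(X_2)$
\end{tabbing}
\end{mdframed}

The function $\mathit{gather}$ gives every query tuple its query as the key. After line~4, each query therefore has its total over all low pairs.

A data tuple on a line knows the position of its successor, and hence which rays it represents. For each double type and each of these rays that is used by a slab, it emits a copy of its value with the slab as the key. After line~4 we have the totals of all slabs containing data. A double type uses at most $V/2^t$ rays, so these copies number $O(n)$ by~\eqref{sum}.

\begin{mdframed}
\begin{tabbing}
5~~~~\=$X_3=\flatmap(Y_2,\mathit{spread})$\\
6\>$Y_3=\keyscan(X_3)$
\end{tabbing}
\end{mdframed}

Only the last tuple of a segment emits anything in line~5. The total of a slab is copied to every $y$ for which $W(y)$ is that slab. The copy is keyed by the line through $y$ in direction $i'$ and has position $y_{i'}$. Copies from all double types share these keys. There are at most $V/2^{t'}$ copies for each double type, so again $O(n)$ in total.

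Each query emits its low total under a private key. It also emits a neutral tuple on each of its $m$ lines, placed after any copies with the same position. After line~6, its tuple in direction $i'$ holds the aggregate of all its boxes~\eqref{double} with this $i'$.

Finally, we select the $m+1$ values of each query into $m+1$ lists, sort them by query, zip them and apply $\F$. Every pair $d<q$ has been counted exactly once. The third scan has length $O(n)$, and Theorem~\ref{thm2} is proved.

\section{Improvement by one scan}

In this section we remove the third scan and show that the resulting cost is unavoidable.

\begin{proof}[Proof of Theorem~\ref{thm3}, upper bound]
Low pairs are treated as before, in two scans. For high pairs we now use the types~\eqref{type}. Fix such a type and put $H=\max_{j\neq i}h_j$. Then $H>H_0$ and $H-1\leq t\leq H$. There are $O(H^{m-2})$ types for each $H$.

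For a grid point $y$ whose coordinate $y_i$ is a positive multiple of $2^t$, define its \emph{brick} by
\[y_i-2^t\leq x_i<y_i,\qquad x_j\in I_{h_j}(y_j)\quad(j\neq i).\]
The box~\eqref{type} is the disjoint union of the bricks of those $y$ on the line through $q$ in direction $i$ for which $y_i\leq q_i$.

A nonempty brick is a dyadic box whose sides are powers of two with exponents at most $H$. Let $g$ be the largest power of two not exceeding $H/(2m)$. Round each exponent down to a multiple of $g$. This splits the brick into at most $2^{mg}\leq2^{H/2}$ dyadic boxes, which we call \emph{tiles}. Since $H<4mg$, the vector of exponents of a tile has the form
\begin{equation}\label{tiles}
g\cdot(a_1,\ldots,a_m),\qquad a_j\in\{0,\ldots,4m-1\}.
\end{equation}
As $H=O(\log n)$, there are only $O(\log\log n)$ such vectors over all types.

In the first scan, every data point emits one tuple for each vector~\eqref{tiles}, keyed by the dyadic box with these exponents which contains it. This computes all tile totals with $O(n\log\log n)$ items. A flat map copies each total to every $y$ whose brick was split into that tile, for every type. The second scan runs along the lines, as in line~6 of Section~\ref{alg}. One type causes at most $2^{H/2}V/2^t$ copies, so their total number is $O(n)$ by~\eqref{sum}.
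\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}, lower bounds]
The term $n\log^{m-1}(2U)$ comes from Theorem~\ref{thm1}. For the other term let $D=Q=\{0,\ldots,N-1\}^m$, where $N$ is a power of two. We may assume $n=N^m$, as rounding changes $n$ by a constant factor.

By adding segments with one item, we can make a $2$-scan scheme layered at a constant-factor cost. Items of the first scan, called \emph{entries}, then hold input weights. Items of the second scan hold prefixes of the first. Each query uses at most $r$ prefixes of the second scan, called its \emph{reads}. Every pair $d<q$ is \emph{served} by an entry holding $d$, an item of the second scan which includes this entry, and a read of $q$ which includes this item.

The \emph{offset} of an entry holding $d$ is the $\ell_\infty$-distance from $d$ to the apex of the prefix ending at this entry. The offset of a read is the distance from its apex to its query.

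Consider a \emph{scale} $R=2^{(4m)^i}\leq N$, where $i\geq1$, and put $\rho=R^{1/(4m)}$. The intervals $(\rho,R]$ of different scales are disjoint. \emph{Mark} a data point if one of its entries has its offset in $(\rho,R]$, and mark a query if one of its reads does.

Divide the grid into cubes of side $R$. In each cube take all pairs with $d$ in the lowest and $q$ in the highest subcube of side $R/2$. There are $2^{-m}n(R/2)^m$ such pairs, and each mark affects at most $(R/2)^m$ of them. So if there are at most $2^{-m-1}n$ marks, then $\Omega(nR^m)$ pairs have both ends unmarked.

All apexes involved in serving such a pair lie between $d$ and $q$, hence in their cube. Both offsets are therefore below $R$, and so at most $\rho$. The apexes of the prefixes of one segment form a chain, which has at most $mR$ distinct points in a cube. At most
\[mR(\rho+1)^m=O(R^{5/4})\]
grid points lie within distance $\rho$ below these points, and the same bound holds above them.

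An item of the second scan determines its own segment, a segment of the first scan, and, through the apex of its value, the cube. It thus serves $O(R^{5/2})$ unmarked pairs. As $m\geq3$, the second scan has $\Omega(nR^{1/2})$ items.

There are $\Omega(\log\log n)$ scales with $R\geq\log^2n$. If one of them has at most $2^{-m-1}n$ marks, the size is $\Omega(n\log n)$. Otherwise the entries and reads together number $\Omega(n\log\log n)$. Since there are at most $rn$ reads, the size is $\Omega(n\log\log n)$ in both cases.

With one scan, the reads are prefixes of that scan, and we mark only queries. One of the $2^{m+1}r$ largest scales has at most $2^{-m-1}n$ marks, and it satisfies $R=n^{\Omega(1)}$. An entry serves $O(R^{5/4})$ pairs with unmarked queries. Hence there are $\Omega(nR^{m-5/4})=n^{1+\Omega(1)}$ entries.
\end{proof}

\section{Relation to spanners and to subtraction}

Lemma~\ref{graph} can be read as a bound for the two-edge spanners of~\cite{Berman} in the presence of $O(n)$ free edges. On their instance such edges remove the whole difficulty, since the unit edges of the grid already realise its order. On Faure's set, $\Omega(n\log^{m-1}n\log\log n)$ further edges are still needed. The factor $\log\log n$ pays for the conversion in Lemma~\ref{convert}, which is why Theorem~\ref{thm1} loses only a constant.

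The term $n\log\log n$ in Theorem~\ref{thm3} does depend on the absence of subtraction. Fix $(a_1,\ldots,a_m)$ in~\eqref{tiles}. The partitions into tiles for $g=1,2,4,\ldots$ are nested, so a single ordering of $D$ makes all of these tiles contiguous. In a commutative group, each tile total is then a difference of two prefixes. There are only $(4m)^m$ orderings to scan. With subtraction, two scans of length $O(n\log^{m-1}(2U))$ therefore suffice.

\section{Summary and future research}

We have shown that, for programs which neither inspect nor subtract weights and use two long scans, the expansion to $n\log^{m-1}n$ tuples in~\cite{ST} is optimal up to a constant factor. In terms of sparsity, the exact order is $n\log^{m-1}(2U)$, and three scans in total attain it in every fixed dimension. For $m\geq3$, restricting the total to two scans adds a term of order $n\log\log n$.

Our constants grow quickly with $m$. Each flat map in the algorithms can also emit many copies of one value, which a distributed implementation would have to balance. On the theoretical side, the natural next steps are to decide whether Theorem~\ref{thm1} remains true up to a constant factor for ordinary addition with a third long scan, and whether it holds for two long scans with subtraction.

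\end{document}
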